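# Sharp Variation Inequalities for Common Fixed Points of an Infinite Family of Nonexpansive Mappings of $L^q$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $1<q<\infty$ and $p=\max\{q,q/(q-1)\}$. Consider nonexpansive mappings $T_1,T_2,\dots$ with a common fixed point, acting on a real $L^q$ space or on a closed subset stable under barycenters, such as an order interval. Let $z_n$ be the common fixed point of $T_1,\dots,T_n$ selected by the hybrid iteration with a constant anchor. We prove a uniform bound for the $p$-variation of $\{z_n\}$ and show that $p$ cannot be lowered. For $q>2$, the pointwise $q$-variation of $\{z_n\}$ belongs to $L^q$. Hence $\{z_n\}$ converges almost everywhere, although neither linearity nor order preservation is assumed. Almost everywhere convergence can fail for every $q\le2$. For the iteration itself, with a constant anchor and standard control conditions, the number of $\varepsilon$-jumps between sufficiently long and flat plateaus has the exact worst-case order $\varepsilon^{-p}$. For a general contraction we obtain a quasi-polynomial bound.

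## 1. Introduction

Let $X$ be a real space $L^q(\mu)$ with $1<q<\infty$, and let $C\subset X$ be closed and convex. Throughout,
$$q'=\frac q{q-1},\qquad p=\max\{q,q'\},\qquad J(t)=|t|^{q-2}t .$$
Applied pointwise, $J$ is the duality mapping of $X$ into $L^{q'}$. We write $\langle x,y\rangle=\int xy\,d\mu$. A self-mapping of $C$ is *nonexpansive* if it is $1$-Lipschitz, and an *$\alpha$-contraction* if it is $\alpha$-Lipschitz with $0\le\alpha<1$. The fixed point set of $T$ is $F(T)$.

Let $\Gamma\ne\emptyset$ be the set of common fixed points of nonexpansive mappings $T_1,T_2,\dots$, and let $f$ be a contraction. Viscosity iterations select the solution of
$$z\in\Gamma,\qquad \langle z-f(z),J(y-z)\rangle\ge0\quad\forall y\in\Gamma. \tag{1.1}$$
When $f\equiv u$ is constant, $u$ is called the *anchor*. In Hilbert space, Yao, Liou and Yao [1] proved strong convergence of a hybrid iteration to this point, allowing a variational inequality and a mixed equilibrium problem as further constraints. Their $n$th step uses only $T_1,\dots,T_n$, through the $W$-mapping of Shimoji and Takahashi [2]. The selection principle (1.1) extends to uniformly smooth spaces by the work of Bruck [3], Reich [4] and Xu [5].

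No uniform rate of convergence is possible, since the decisive mapping may appear arbitrarily late. Two quantitative questions remain meaningful. How much can the selected point move as further mappings are brought in? How often can the iteration appear to have converged at a wrong point?

In Hilbert space with a constant anchor, the selected point is a metric projection, and the Pythagorean inequality answers the first question. For $q\neq2$, (1.1) is a variational-like inequality with kernel $\eta(y,z)=J(y-z)$. This kernel is antisymmetric, like those in [1], but it is not affine. The solution no longer minimizes the distance to the anchor, and the Hilbert space argument is lost.

Rates of metastability for such iterations were obtained by Kohlenbach [6] in Hilbert space and by Kohlenbach and Sipoş [7] in uniformly convex and uniformly smooth spaces; see also [8, 9]. The bound of [7] involves deeply nested recursions. Sulaver [10] obtained rates for $W$-mappings in Hilbert space under error bounds. Avigad and Rute [11] proved variation inequalities for linear ergodic averages.

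For linear mappings and $q\ne2$, nested contractive projections are conditional expectations up to isometry [12, 13], so martingale theory applies, including Lépingle's inequality [14]. The nonlinear pointwise theorems of Andô and Amemiya [15] and Wittmann [16] concern order-preserving operators. We know of no earlier variation inequality or pointwise convergence theorem for (1.1) with arbitrary nonexpansive mappings of $L^q$, $q\ne2$.

In this paper we work on *barycentric* sets $C$, defined in Section 2. They include $X$, its order intervals and, for $q=2$, all closed convex sets. General convex domains with $q\ne2$ are not covered. Let $z_n$ solve (1.1) for the first $n$ mappings and a constant anchor. We prove the following.

- The sequence $\{z_n\}$ has uniformly bounded $p$-variation, and $p$ is optimal (Theorems 3.3 and 3.4). For $q<2$ this exponent exceeds the martingale exponent $2$.
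- For $q>2$, $\{z_n\}$ satisfies Lépingle's inequality with variation exponent $q$ and converges almost everywhere. For $q\le2$ it may diverge on a set of positive measure.
- The iteration makes $O(\varepsilon^{-p})$ jumps of size $\varepsilon$ between sufficiently long and flat plateaus, and this order is optimal (Theorem 3.6 and Remark 3.7). It has a rate of metastability that applies the counterfunction only polynomially many times (Corollary 3.8).

The length and flatness of a plateau do not depend on the mappings, but they come from a compactness argument and are not explicit. For a nonconstant contraction our counts are quasi-polynomial, and we do not claim that they are optimal.

The proof has two parts. For $q\ne2$, fixed point sets are stable under pointwise medians. This is essentially the structure theorem of Beauzamy and Maurey [17] and Davis and Enflo [18]. Together with the interpolation argument of Baker and Pixley [19], it lets us test (1.1) against every continuous, monotone, odd and suitably homogeneous function of the later increments. We then construct test functions that telescope. For $q>2$ they are superpositions of the play operators of hysteresis theory [20], whose relation to truncated variation is known [21]. For $q<2$ they are superpositions of rate limiters.

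## 2. Preliminaries

We use the standard estimates
$$\|Jx-Jy\|_{q'}\le\begin{cases}(q-1)(\|x\|+\|y\|)^{q-2}\|x-y\|,&q\ge2,\\ 2\|x-y\|^{q-1},&q\le2.\end{cases}\tag{2.1}$$

For weights $w_1,\dots,w_n>0$ and $s\in\mathbb R^n$, the *mean* $M_w(s)$ is the minimizer of $t\mapsto\sum_jw_j|t-s_j|^q$. Equivalently, it solves $\sum_jw_jJ(t-s_j)=0$. It is nondecreasing in each $s_j$, and
$$M_w(as_1+b,\dots,as_n+b)=aM_w(s)+b\qquad\forall a,b\in\mathbb R.$$
Hence it is $1$-Lipschitz for the maximum norm. The median $\operatorname{med}$ of three numbers has the same monotonicity, equivariance and Lipschitz properties. We apply both operations pointwise to functions. Then $M_w(x_1,\dots,x_n)$ is the unique minimizer in $X$ of $y\mapsto\sum_jw_j\|y-x_j\|^q$.

A nonempty closed subset of $X$, or of $\mathbb R^m$, is *barycentric* if it is stable under all means. Such a set is convex, because the means of two points fill the open segment between them.

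If $C$ is barycentric and $T:C\to C$ is nonexpansive with $F(T)\ne\emptyset$, then $F(T)$ is barycentric. Indeed, if $y$ is a mean of fixed points, then $Ty$ is at least as close as $y$ to each of them, so $Ty=y$ by uniqueness.

**Lemma 2.1** (see [3, 4]). *Let $C\subset X$ be closed and convex, and let $E\neq\emptyset$ be the fixed point set of a nonexpansive self-mapping of $C$. There is a nonexpansive retraction $Q_E:C\to E$ such that, for $u\in C$, $Q_Eu$ is the only $z\in E$ with*
$$\langle z-u,J(y-z)\rangle\ge0\qquad\forall y\in E.$$

**Lemma 2.2** (see [22]). *Let $\{x_n\}$ and $\{v_n\}$ be bounded sequences in a Banach space with $x_{n+1}=\beta_nx_n+(1-\beta_n)v_n$, where $\beta_n\in[0,1]$ and $0<\liminf\beta_n\le\limsup\beta_n<1$. If $\limsup(\|v_{n+1}-v_n\|-\|x_{n+1}-x_n\|)\le0$, then $\|v_n-x_n\|\to0$.*

The finite-dimensional content of the next lemma is known [12, 17, 18]. We prove the form that we need.

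**Lemma 2.3.** *If $q\ne2$, every barycentric subset of $X$ is stable under medians.*

*Proof.* *Step 1 (a barycentric linear subspace $V\subset\mathbb R^m$ has a basis of disjointly supported vectors).* For $v,w\in V$ and $t>0$, the mean $y_t\in V$ of $0,v/t,w/t$ with weights $1,t^{q-1},t^{q-1}$ satisfies
$$Jy_t=J(v-ty_t)+J(w-ty_t).$$
This equation shows that $y_t$ stays bounded as $t\to0$, and then that $y_t\to J^{-1}(Jv+Jw)$. So $V'=J(V)$ is also a linear subspace.

Choose $e\in V$ whose support contains the supports of all vectors of $V$. Discard the other coordinates and divide coordinatewise by $e$. Since $J$ is multiplicative, $V$ and $V'$ remain subspaces, and both now contain the constant vector $\mathbf 1$.

For $v\in V$, differentiate $t\mapsto J(\mathbf 1+tv)\in V'$ once and twice at $0$. This gives $v\in V'$ and $(q-1)(q-2)v^2\in V'$. Differentiating $J^{-1}(\mathbf 1+tv')$ gives $V'\subset V$. Thus $V$ is closed under squaring, so it is a unital subalgebra of $\mathbb R^m$. Such an algebra is spanned by the indicators of a partition.

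*Step 2 (a barycentric set $E\subset\mathbb R^m$ is stable under medians).* For $x\in E$, the tangent cone $K_x=\overline{\bigcup_{t>0}t(E-x)}$ is barycentric, since the union is increasing. At a relative interior point it is the direction space of $E$, which therefore has a disjointly supported basis. Means and medians act separately on the coefficients in this basis. After a translation we may thus assume that $E$ has interior in $\mathbb R^m$.

By [23, Theorem 18.8], $E$ is the intersection of those sets $x+K_x$ that are half-spaces. For such an $x$, the hyperplane $K_x\cap(-K_x)$ is barycentric. By Step 1 it is spanned by $m-1$ disjointly supported vectors, at least $m-2$ of which have only one nonzero coordinate. The half-space therefore has the form $\{y: ay_i\ge by_j+c\}$. Every such set is stable under medians, by monotonicity and affine equivariance.

*Step 3 (passage to $X$).* Let $\mathcal M$ consist of the functions on $\mathbb R^3$ obtained from the coordinates by taking finitely many means. Let $S$ be a finite $\delta$-net of $[-1,1]^3$. The closure of $\mathcal M|_S$ in $\mathbb R^S$ is barycentric, so it contains $\operatorname{med}|_S$ by Step 2. All these functions are $1$-Lipschitz and homogeneous. Hence some $G\in\mathcal M$ satisfies
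$$|G(s)-\operatorname{med}(s)|\le3\delta\max_j|s_j|\qquad\forall s\in\mathbb R^3 .$$
Thus the median of three elements of $X$ is a norm limit of their iterated means. ∎

**Lemma 2.4.** *Let $q\ne2$ and let $D\subset X$ be barycentric. Suppose that $z\in D$ and $h\in X$ satisfy $\langle h,J(y-z)\rangle\ge0$ for all $y\in D$. Let $\Psi:\mathbb R^n\to\mathbb R$ be continuous and nondecreasing in each variable, with $\Psi(ts)=J(t)\Psi(s)$ for all $t\in\mathbb R$. Then*
$$\int h\,\Psi(y_1-z,\dots,y_n-z)\,d\mu\ge0\qquad\forall y_1,\dots,y_n\in D.$$

*Proof.* Let $\mathcal L$ consist of the functions on $\mathbb R^n$ obtained from linear forms with nonnegative coefficients by taking finitely many medians. For $G\in\mathcal L$, convexity and Lemma 2.3 give
$$z+tG(y_1-z,\dots,y_n-z)\in D$$
for all small $t>0$. So the conclusion holds for $J\circ G$.

The function $H=J^{-1}\circ\Psi$ is continuous and nondecreasing, and $H(ts)=tH(s)$ for real $t$. By homogeneity and (2.1), it suffices to approximate $H$ by members of $\mathcal L$ uniformly on the unit sphere $S$.

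Fix $s,s'\in S$. If $as_j+bs'_j\ge0$ for all $j$, then
$$aH(s)=H(as)\ge H(-bs')=-bH(s').$$
By Farkas' lemma, $(H(s),H(s'))$ is a nonnegative combination of the vectors $(s_j,s_j')$. So a linear form in $\mathcal L$ agrees with $H$ at both $s$ and $s'$.

Let $\delta>0$. By compactness of $S\times S$, we can partition $S$ into finitely many pieces so that, on the union of any two, some member of $\mathcal L$ is within $\delta$ of $H$. The same then holds for any $k\ge3$ pieces, by induction. Choose three members of $\mathcal L$ that work on all these pieces except, respectively, the first, the second and the third. At each point at least two of them are within $\delta$ of $H$, and hence so is their median. ∎

## 3. Iterative algorithm and variation theorems

Let $C\subset X$ be barycentric, and let $R,T_1,T_2,\dots$ be nonexpansive self-mappings of $C$. Put
$$\Gamma_n=F(R)\cap\bigcap_{i\le n}F(T_i),\qquad\Gamma=\bigcap_n\Gamma_n,$$
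and assume $\Gamma\ne\emptyset$. For $0<\xi_i\le b<1$, define
$$U_{n,n+1}=I,\qquad U_{n,k}=\xi_kT_kU_{n,k+1}+(1-\xi_k)I\quad(k=n,\dots,1),\qquad W_n=U_{n,1}.$$

**Lemma 3.1** (see [2]). *The limits $\lim_nU_{n,k}x$ exist for all $x\in C$ and all $k$. The mapping $W=\lim_nW_n$ is nonexpansive, and $F(W)=\bigcap_iF(T_i)$.*

For $v\in\Gamma$, the recursion gives $\|W_nx-Wx\|\le2b^n\|x-v\|$. We also have $F(WR)=\Gamma$. Indeed, $x=WRx$ forces $\|WRx-v\|=\|Rx-v\|$. Since $W$ is a proper convex combination of $I$ and a nonexpansive mapping fixing $v$, strict convexity gives $WRx=Rx$, and so $x=Rx=Wx$. Replacing $T_i$ by $I$ for $i>n$ gives $F(W_nR)=\Gamma_n$. Thus $\Gamma$ and $\Gamma_n$ are barycentric, and Lemma 2.1 applies to them.

**Algorithm 3.2.** Let $f:C\to C$ be an $\alpha$-contraction and let $x_1\in C$. Set
$$x_{n+1}=\alpha_nf(W_nx_n)+\beta_nx_n+\gamma_nW_nRx_n,\tag{3.1}$$
where $\alpha_n,\beta_n,\gamma_n\in(0,1)$ have sum $1$ and
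$$\alpha_n\to0,\qquad\sum_n\alpha_n=\infty,\qquad0<\liminf\beta_n\le\limsup\beta_n<1 .$$

For $q=2$ and $R=(P_C(I-\lambda A))^2S_r$, in the notation of [1], this is the algorithm of [1] with a constant step $\lambda$. Thus $R$ carries the variational inequality and the mixed equilibrium problem.

If $f\equiv u$ and the family is truncated after $T_n$, the limit of (3.1) is $Q_{\Gamma_n}u$ (Theorem 3.6(iii)). Our main theorem applies to these points, with $C_n=\Gamma_n$. For a finite or infinite real sequence $s$, write
$$V_q(s)=\sup_{n_0<\dots<n_m}\Big(\sum_{j=1}^m|s_{n_j}-s_{n_{j-1}}|^q\Big)^{1/q}.$$

**Theorem 3.3.** *Let $C_0\supset C_1\supset\cdots$ be barycentric subsets of $X$ with a common point $v$. Let $u\in X$, and suppose that $z_n\in C_n$ satisfies*
$$\langle z_n-u,J(y-z_n)\rangle\ge0\qquad\forall y\in C_n.\tag{3.2}$$
*Put $K_q=128$ for $q<2$, $K_2=1$, and $K_q=q2^q/(q-2)$ for $q>2$.*

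*(i) For all $n_0<n_1<\cdots$,*
$$\Big(\sum_j\|z_{n_j}-z_{n_{j-1}}\|^p\Big)^{1/p}\le K_q\|u-v\|.$$
*In particular, $\{z_n\}$ converges strongly to the solution of (3.2) on $\bigcap_nC_n$.*

*(ii) If $q>2$, the pointwise variation satisfies*
$$\big\|V_q(z_0,z_1,\dots)\big\|_{L^q}\le K_q\|u-v\|,$$
*and $\{z_n\}$ converges almost everywhere.*

*Proof.* Translate so that $u=0$. The hypotheses pass to subsequences. By this and monotone convergence, it suffices to treat a finite sequence $z_0,\dots,z_N$, with $n_j=j$ in (i).

*Step 1 (boundedness and the case $q=2$).* Taking $y=v$ in (3.2) gives $\|v-z_n\|^q\le\langle v,J(v-z_n)\rangle$, so $\|v-z_n\|\le\|v\|$. Hence
$$\|z_N\|\le2\|v\|,\qquad\|z_N-z_0\|\le2\|v\|.\tag{3.3}$$
If $q=2$, (3.2) gives $\|z_{k+1}-z_k\|^2\le\|z_{k+1}\|^2-\|z_k\|^2$ and $\|z_N\|\le\|v\|$, which prove the estimate. From now on let $q\ne2$.

*Step 2 (the test functions).* Let $s=(s_0,\dots,s_N)\in\mathbb R^{N+1}$ and $r>0$. Put $y_N=s_N$ and define backwards
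$$y_k=\begin{cases}\operatorname{med}(s_k-r,\;y_{k+1},\;s_k+r),&q>2,\\ \operatorname{med}(y_{k+1}-rw_k,\;s_k,\;y_{k+1}+rw_k),&q<2.\end{cases}$$
The constants $w_k\ge0$ do not depend on $s$ or $r$, and will be chosen in Step 5. In both cases $y_k$ lies between $y_{k+1}$ and $s_k$. With $e_k=y_{k+1}-s_k$ and $d_k=y_{k+1}-y_k$, we have
$$d_k=\begin{cases}\operatorname{sgn}(e_k)\,(|e_k|-r)_+,&q>2,\\ \operatorname{sgn}(e_k)\min\{|e_k|,rw_k\},&q<2.\end{cases}\tag{3.4}$$
For $0\le k<N$, define
$$\Psi_k(s)=\int_0^\infty d_k\,r^{q-3}\,dr .$$
Since $|e_k|\le\max s-\min s$, (3.4) shows that the integral converges absolutely. By dominated convergence it is continuous in $s$.

The number $y_{k+1}$ is a nondecreasing function of $s_{k+1},\dots,s_N$ and commutes with adding a constant to them. So $e_k$, $d_k$ and $\Psi_k$ are nondecreasing functions of the increments $(s_j-s_k)_{j>k}$. For $t\ne0$, replacing $(s,r)$ by $(ts,|t|r)$ multiplies $d_k$ by $t$. A change of variable then gives $\Psi_k(ts)=J(t)\Psi_k(s)$.

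Since $z_j\in C_k$ for $j>k$, Lemma 2.4 yields
$$\int z_k\,\Psi_k(z_0,\dots,z_N)\,d\mu\ge0\qquad(0\le k<N).\tag{3.5}$$

*Step 3 (telescoping).* As $y_k$ lies between $y_{k+1}$ and $s_k$,
$$s_kd_k=\tfrac12(y_{k+1}^2-y_k^2)-|d_k|\big(\tfrac12|d_k|+|y_k-s_k|\big).$$
Sum over $k$, use $\frac12(s_N^2-y_0^2)\le|s_N|\,|s_N-y_0|$, and integrate against $r^{q-3}dr$. We obtain $\sum_ks_k\Psi_k(s)\le|s_N|B(s)-A(s)$, where
$$A(s)=\int_0^\infty\sum_k|d_k|\big(\tfrac12|d_k|+|y_k-s_k|\big)r^{q-3}dr,\qquad B(s)=\int_0^\infty|s_N-y_0|\,r^{q-3}dr .$$
By (3.5),
$$\int A(z_0,\dots,z_N)\,d\mu\le\int|z_N|\,B(z_0,\dots,z_N)\,d\mu.\tag{3.6}$$

*Step 4 (the case $q>2$).* Write $V=V_q(s)$. The inequalities
$$\min\{y_{k+1},s_k+r\}\le y_k\le\max\{y_{k+1},s_k-r\}$$
give $|y_0-s_N|\le(V-r)_+$. Hence
$$B(s)\le\frac{V^{q-1}}{(q-1)(q-2)}.$$
We always have $|y_k-s_k|\le r$, with equality when $d_k\ne0$. Therefore, for any $k_0<\dots<k_m$,
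$$\sum_k|d_k|\,|y_k-s_k|=r\sum_k|d_k|\ge r\sum_j\big(|s_{k_j}-s_{k_{j-1}}|-2r\big)_+ .$$
Since $\int_0^\infty(a-2r)_+r^{q-2}dr=2^{1-q}a^q/(q(q-1))$ for $a\ge0$, it follows that
$$A(s)\ge\frac{2^{1-q}V^q}{q(q-1)}.$$
The function $V_q(z_0,\dots,z_N)$ belongs to $L^q$ because $N$ is finite. Now (3.6), Hölder's inequality and (3.3) give
$$\|V_q(z_0,\dots,z_N)\|\le\frac{q2^{q-1}}{q-2}\|z_N\|\le K_q\|v\|.$$
This is the estimate in (ii). It implies the one in (i), since $\sum_k|z_{k+1}-z_k|^q\le V_q(z_0,\dots,z_N)^q$ pointwise.

*Step 5 (the case $q<2$).* Put $\Sigma=\sum_{k<N}\|z_{k+1}-z_k\|^p$, which we may assume positive. Choose
$$a_k=\frac{\|z_{k+1}-z_k\|^p}{\Sigma},\qquad w_0=2,\qquad w_k=a_{k-1}+a_k\quad(1\le k<N).$$
With $c_q=1/((q-1)(2-q))$, we have
$$\int_0^\infty\min\{ra,t\}\,r^{q-3}dr=c_q\,a^{2-q}t^{q-1}\qquad(a,t\ge0).\tag{3.7}$$

Since $\sum_{k\ge1}w_k\le2$, we have $|y_1-s_N|\le2r$. Consequently,
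$$|y_0-s_0|=(|y_1-s_0|-2r)_+\le|s_N-s_0|.$$
Thus $|y_0-s_N|\le4\min\{r,|s_N-s_0|\}$, and (3.7) gives
$$B(s)\le4c_q|s_N-s_0|^{q-1}.$$

Put $\delta_k=|s_{k+1}-s_k|$ and $e_N=0$. Then $\delta_k\le|e_k|+|e_{k+1}|$. So for each $r$ and $k$, some $j\in\{k,k+1\}$ with $j<N$ satisfies $|e_j|\ge\delta_k/2$, and this $j$ has $w_j\ge a_k$. Each $j$ is used at most twice. Since $|e_j|=|d_j|+|y_j-s_j|$, we get
$$\sum_j|d_j|\big(\tfrac12|d_j|+|y_j-s_j|\big)\ge\frac12\sum_j|d_j||e_j|\ge\frac14\sum_k\frac{\delta_k}2\min\Big\{ra_k,\frac{\delta_k}2\Big\}.$$
By (3.7), $A(s)\ge\frac{c_q}{16}\sum_ka_k^{2-q}\delta_k^q$. Substituting in (3.6) gives
$$\sum_ka_k^{2-q}\|z_{k+1}-z_k\|^q\le64\|z_N\|\,\|z_N-z_0\|^{q-1}\le64(2\|v\|)^q .$$
Because $p(2-q)+q=p$, the left side equals $\Sigma^{q-1}=\Sigma^{q/p}$. Hence $\Sigma^{1/p}\le128\|v\|$.

*Step 6 (convergence).* A sequence of finite $p$-variation is Cauchy. The limit of $\{z_n\}$ lies in $\bigcap_nC_n$, and (3.2) passes to the limit by (2.1). For $q>2$, the pointwise variation is finite almost everywhere, which gives almost everywhere convergence. ∎

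The next theorem shows that neither the exponent in (i) nor the range of $q$ in (ii) can be improved.

**Theorem 3.4.** *Let $C=X=L^q[-1,1]$ and $R=I$, and write $z_n=Q_{\Gamma_n}u$.*

*(i) For every finite or infinite positive sequence with $\sum_k\delta_k^p\le1$, there are nonexpansive mappings $T_k$ and points $u\in X$, $v\in\Gamma$ such that $\|u-v\|\le2$ and $\|z_k-z_{k-1}\|\ge\delta_k$ for all $k$.*

*(ii) If $q\le2$, there are nonexpansive mappings $T_k$ with $\Gamma\ne\emptyset$ and a point $u$ for which $\{z_n\}$ diverges on a set of positive measure.*

*Proof.* *Step 1 ($q\ge2$).* Let $u=\sum_ku_k$, where the $u_k$ have disjoint supports and norms $\delta_k$. Let $T_k$ set a function to zero on the support of $u_k$. Then $z_k=\sum_{j>k}u_j$, and (i) holds with $v=0$.

For $q=2$, Menshov [24] constructed an orthonormal sequence $\{e_k\}$ and a function $u$ whose expansion in it diverges almost everywhere. The mappings $T_kx=x-\langle x,e_k\rangle e_k$ give (ii).

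*Step 2 (a construction for $q<2$).* Let $E_k\subset[0,1]$ have measure $m_k>0$, and let $h_k>0$ satisfy $\sum_k\|h_k1_{E_k}\|^p<\infty$. Define
$$c_1=1,\qquad t_k=(h_km_k/c_k)^{p-1},\qquad c_{k+1}=c_k+t_kh_k.$$
Since $t_kh_k\le\|h_k1_{E_k}\|^p$, the number $c_\infty=\sup_k c_k$ is at most $1+\sum_k\|h_k1_{E_k}\|^p$.

Give $\mathbb R^2$ the norm $(|a|^q+m_k|a'|^q)^{1/q}$, and consider the half-plane
$$H_k=\{(a,a'):a-c_k+t_k(a'-h_k)\ge0\}.$$
Let $P=(P^1,P^2)$ fix $H_k$ and move every other point to $\partial H_k$ in the direction $(c_k,h_k)$. The boundary has direction $(-t_k,1)$. The norming functional of this vector is proportional to $(a,a')\mapsto-t_k^{q-1}a+m_ka'$, which vanishes at $(c_k,h_k)$. So outside $H_k$ the linear part of $P$ is a projection of norm one. Thus $P$ is nonexpansive on each of two complementary closed half-planes, and hence on $\mathbb R^2$.

For $y\in X$, put $y_*=\int_{-1}^0y$ and define
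$$T_ky=\begin{cases}m_k^{-1}\int_{E_k}P^1(y_*,y(\omega))\,d\omega&\text{on }[-1,0),\\ P^2(y_*,y(\cdot))&\text{on }E_k,\\ y&\text{on }[0,1]\setminus E_k.\end{cases}$$
Jensen's inequality and the nonexpansivity of $P$ give
$$\|T_kx-T_ky\|^q\le|x_*-y_*|^q+\int_0^1|x-y|^q\le\|x-y\|^q.$$
Since $h_k>0$, a function $y$ is fixed exactly when it is constant on $[-1,0)$ and $(y_*,y(\omega))\in H_k$ for almost every $\omega\in E_k$.

Take $u=0$. We claim that
$$z_k=c_k1_{[-1,0)}+h_k1_{E_k}.\tag{3.8}$$
Call the right side $z$. It is fixed by $T_k$. It is also fixed by $T_j$ for $j<k$, because $z\ge0$ and $c_k\ge c_j+t_jh_j$. Likewise $v=c_\infty1_{[-1,0)}\in\Gamma$. If $y\in F(T_k)$ and $d=y-z$, then $d\ge-d_*/t_k$ on $E_k$. Hence
$$\langle z,Jd\rangle=c_kJ(d_*)+h_k\int_{E_k}Jd\ge(c_k-h_km_kt_k^{1-q})J(d_*)=0.$$
Lemma 2.1 proves (3.8).

*Step 3 (conclusion for $q<2$).* For (i), let $E_k$ alternate between the two halves of $[0,1]$, and choose $\|h_k1_{E_k}\|=\delta_k$. For (ii), let $h_k=1$ and let $E_k$ enumerate the dyadic intervals of $[0,1)$. Then $\sum_km_k^{p-1}<\infty$, since $p>2$. At each point of $[0,1)$, the sequence (3.8) takes both values $0$ and $1$ infinitely often. ∎

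We pass to contractions by freezing the anchor repeatedly, an idea also used in [8].

**Corollary 3.5.** *Let $C$ be barycentric, and let $C_0\supset\dots\supset C_N\ni v$ be fixed point sets of nonexpansive self-mappings of $C$. Let $f:C\to C$ be an $\alpha$-contraction with $\|f(v)-v\|\le1-\alpha$, and let $z_k=Q_{C_k}f(z_k)$. If $0<\varepsilon<1$ and $\|z_k-z_{k-1}\|\ge\varepsilon$ for $1\le k\le N$, then*
$$N\le\mathcal N(\varepsilon):=\begin{cases}(K_q/\varepsilon)^p,&\alpha=0,\\ \exp\big(K\log^2(2/\varepsilon)\big),&0<\alpha<1,\end{cases}$$
*where $K$ depends only on $q$ and $\alpha$.*

*Proof.* The case $\alpha=0$ follows from Theorem 3.3(i). In general, $f$ and all $Q_{C_k}$ preserve $B=\{x\in C:\|x-v\|\le1\}$, so $z_k\in B$.

Suppose that $\|z_k-x\|\le\omega$ for all $k$ in an interval of indices, where $x\in B$. On this interval, $\|z_k-Q_{C_k}f(x)\|\le\alpha\omega$. Start a new subinterval whenever $Q_{C_k}f(x)$ is farther than $(1-\alpha)\omega/2$ from its value at the start of the current subinterval. By Theorem 3.3(i), this produces at most
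$$1+\Big(\frac{2K_q}{(1-\alpha)\omega}\Big)^p$$
subintervals. On each of them, the $z_k$ lie within $(1+\alpha)\omega/2$ of one point of $B$.

Begin with $x=v$ and $\omega=1$, and repeat until $2\omega<\varepsilon$. All the intervals are then singletons. There are $O(\log(2/\varepsilon))$ rounds, and each multiplies the number of intervals by $O(\varepsilon^{-p})$. ∎

We now turn to the iterates. Fix $q,\alpha,b$ and the sequences $\{\alpha_n\},\{\beta_n\}$. An *instance* is a choice of all the remaining data of Algorithm 3.2, including the measure space. It is *normalized* if some $v\in\Gamma$ satisfies $\|x_1-v\|\le1$ and $\|f(v)-v\|\le1-\alpha$. Every instance can be normalized by scaling. Put $\kappa=\max\{2,q'\}$.

**Theorem 3.6.** *There is $c=c(q,\alpha)\in(0,1)$ with the following property. For every $\varepsilon\in(0,1)$ there are $\tau>0$ and a nondecreasing function $\Delta:\mathbb N\to\mathbb N$, with $\Delta(m)>m$, such that (i)–(iii) hold for every normalized instance. Here $m$ is called a plateau if $\|x_n-x_m\|\le\tau$ for $m\le n\le\Delta(m)$.*

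*(i) If $m_0<\dots<m_N$ are plateaus and $\|x_{m_k}-x_{m_{k-1}}\|\ge\varepsilon$ for $1\le k\le N$, then $N\le\mathcal N(\varepsilon)$.*

*(ii) Let $n_0\ge1$. Suppose that, for $1\le k\le N$, we have $\Delta(n_{k-1})\le m_k\le n_k$ and the set $\{x_n:m_k\le n\le n_k\}$ has diameter greater than $\varepsilon$. Then $N\le\mathcal N(c\varepsilon^\kappa)$.*

*(iii) The sequence $\{x_n\}$ converges strongly to $x^*=Q_\Gamma f(x^*)$.*

*Proof.* Translate so that $v=0$. All the mappings preserve the intersection of $C$ with the unit ball, so $\|x_n\|\le1$. With $T=WR$ and $g=f\circ W$, (3.1) becomes
$$x_{n+1}=\alpha_ng(x_n)+\beta_nx_n+\gamma_nTx_n+e_n,\qquad\|e_n\|\le2b^n.\tag{3.9}$$

*Step 1 (uniform asymptotic regularity).* Write $x_{n+1}=\beta_nx_n+(1-\beta_n)v_n$. Then
$$\|v_n-Tx_n\|\le\frac{2(\alpha_n+b^n)}{1-\beta_n}.$$
So $\|v_{n+1}-v_n\|\le\|x_{n+1}-x_n\|+o(1)$ uniformly over normalized instances. Apply Lemma 2.2 in the $\ell^\infty$-sum of any countable family of instances. It gives $\|v_n-x_n\|\to0$ uniformly on that family, and hence uniformly on all normalized instances. Thus there are numbers $\rho_n\downarrow0$, independent of the instance, with
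$$\|x_n-Tx_n\|+\|x_{n+1}-x_n\|\le\rho_n.\tag{3.10}$$

*Step 2 (a one-step inequality).* For $\zeta\in C$, put
$$a_n=\|x_n-\zeta\|^q,\qquad\sigma_n=\langle g(x_n)-x_{n+1},J(x_{n+1}-\zeta)\rangle .$$
By (3.9), $(1-\alpha_n)(x_{n+1}-\zeta)$ equals
$$\alpha_n(g(x_n)-x_{n+1})+\big[\beta_n(x_n-\zeta)+\gamma_n(Tx_n-T\zeta)\big]+\gamma_n(T\zeta-\zeta)+e_n .$$
The bracket has norm at most $(1-\alpha_n)\|x_n-\zeta\|$. Pair with $J(x_{n+1}-\zeta)$ and use Young's inequality. When $\alpha_n\le1/2$, this gives
$$a_{n+1}-a_n\le\frac{q\alpha_n}{1-\alpha_n}\sigma_n+2q(1+\|\zeta\|)^{q-1}\big(\|\zeta-T\zeta\|+2b^n\big).\tag{3.11}$$
We call the last term the *error*.

*Step 3 (nested sets in an ultraproduct).* For $i,m\in\mathbb N$, let $\Lambda_i(m)$ be the least $n>\max\{m,i\}$ such that
$$m\rho_n\le1/i,\qquad\sum_{j=m}^{n-1}\alpha_j\ge i.$$
The function $\Lambda_i$ is nondecreasing. We show that each of (i) and (ii) holds with $\tau=1/i$ and $\Delta=\Lambda_i\circ\Lambda_i\circ\Lambda_i$ for all sufficiently large $i$. The use of ultraproducts for uniformities of this kind is standard [25].

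Suppose that one of the two assertions fails for infinitely many $i$. For each such $i$, choose a counterexample in which $N$ is the least integer exceeding the asserted bound. Take a free ultrafilter on these indices. Until the end of Step 5, limits are taken along this ultrafilter, and dependence on $i$ is suppressed.

The ultraproduct $\tilde X$ of the spaces is again an $L^q$ space [26]. Write $[x]$ for the class of a bounded family. We have
$$\langle[x],J[y]\rangle=\lim\langle x,Jy\rangle,$$
because the difference quotients of $\|\cdot\|^q/q$ converge uniformly on bounded sets by (2.1). The ultraproduct $\tilde C$ of the domains is barycentric, by the characterization of means as unique minimizers. The mappings $g$ induce an $\alpha$-contraction $\tilde g$ of $\tilde C$ with $\|\tilde g(0)\|\le1-\alpha$.

For a family $l=(l^{(i)})$ of positive integers, let $C(l)$ consist of the classes that have a bounded representative $\zeta\in C$ with
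$$\lim\, l\,\|\zeta-T\zeta\|=0.$$
These sets contain $0$ and decrease as $l$ increases. Each is the fixed point set of a nonexpansive self-mapping of $\tilde C$, namely the one induced by the resolvents $L=(I+l(I-T))^{-1}:C\to C$. This follows from
$$\|\zeta-L\zeta\|\le l\|\zeta-T\zeta\|,\qquad l\|L\zeta-TL\zeta\|=\|\zeta-L\zeta\|.$$
For a representative as in the definition of $C(l)$, the sum of the errors in (3.11) over $i\le n<l$ tends to zero.

*Step 4 (proof of (i)).* Put
$$m_k'=\Lambda_i(m_k),\qquad l_k=\Lambda_i(m_k'),\qquad C_k=C(l_k),\qquad z_k=[x_{m_k}].$$
The sets $C_k$ decrease. Since $m_k$ is a plateau, $z_k=[x_{\Delta(m_k)}]$. As $l_k\rho_{\Delta(m_k)}\le1/i$, we have $z_k\in C_k$.

Let $[\zeta]\in C_k$, with a representative as in Step 3. Sum (3.11) over $m_k'\le n<l_k$. All the iterates involved are within $1/i$ of $x_{m_k}$. So the left side tends to zero, and $\sigma_n$ tends, uniformly in this range, to $\langle\tilde g(z_k)-z_k,J(z_k-[\zeta])\rangle$. The total error tends to zero, and the coefficients of the $\sigma_n$ have sum at least $i$. Therefore
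$$\langle z_k-\tilde g(z_k),J([\zeta]-z_k)\rangle\ge0 .$$
Thus $z_k=Q_{C_k}\tilde g(z_k)$. Since $\|z_k-z_{k-1}\|\ge\varepsilon$, Corollary 3.5 gives $N\le\mathcal N(\varepsilon)$, a contradiction.

*Step 5 (proof of (ii)).* Now put $C_k=C(n_k)$, and let $z_k$ be the fixed point of $Q_{C_k}\tilde g$. It lies in the unit ball. By Corollary 3.5, some $k\ge1$ satisfies $\delta:=\|z_k-z_{k-1}\|<c\varepsilon^\kappa$.

Let $y\in C_{k-1}$ satisfy $\|y\|\le1$ and $h:=\|y-z_k\|\ge\varepsilon/4$. The contraction property and the variational inequality for $z_{k-1}$ give
$$\begin{aligned}\langle\tilde g(y)-y,J(y-z_k)\rangle&\le-(1-\alpha)h^q+\langle\tilde g(z_k)-z_k,J(y-z_k)\rangle\\&\le-(1-\alpha)h^q+2\delta h^{q-1}+2\|J(y-z_k)-J(y-z_{k-1})\|_{q'} .\end{aligned}$$
Here $\delta\le c(4h)^\kappa$ and $h\le2$. By (2.1), the last two terms have sum at most $(1-\alpha)h^q/2$ if $c=c(q,\alpha)$ is small enough. With $\chi=\frac{1-\alpha}4(\varepsilon/4)^q$, we obtain
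$$\langle\tilde g(y)-y,J(y-z_k)\rangle\le-2\chi.\tag{3.12}$$

Represent $z_k$ by $\zeta$ with $n_k\|\zeta-T\zeta\|\to0$, and put $l=\Lambda_i(n_{k-1})$. We claim that, for all $i$ in some member of the ultrafilter,
$$n\ge l\ \text{ and }\ a_{n+1}\ge(\varepsilon/4)^q\quad\Longrightarrow\quad\sigma_n\le-\chi .$$
Otherwise choose a violating $n$ for almost every $i$. By (3.10), $y=[x_n]=[x_{n+1}]$ belongs to $C_{k-1}$, and it contradicts (3.12).

Induction in (3.11) now gives, uniformly for $l\le n\le n_k$,
$$a_n\le\max\Big\{(\varepsilon/4)^q,\;a_l-q\chi\sum_{j=l}^{n-1}\alpha_j\Big\}+o(1).$$
For $n\ge m_k\ge\Lambda_i(l)$ the sum is at least $i$, while $a_l$ stays bounded. So the $k$th set in (ii) has diameter at most $\varepsilon/2+o(1)$, a contradiction.

*Step 6 (proof of (iii)).* Since (ii) holds for every $\varepsilon$, the sequence $\{x_n\}$ is Cauchy. Its limit $\bar x$ lies in $F(T)=\Gamma$ by (3.10). For $\zeta\in\Gamma$, the errors in (3.11) are summable, and
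$$\sigma_n\to\langle f(\bar x)-\bar x,J(\bar x-\zeta)\rangle.$$
A negative limit would force $a_n\to-\infty$. Hence $\bar x$ solves (1.1), that is, $\bar x=Q_\Gamma f(\bar x)$. ∎

**Remark 3.7.** For a constant anchor, the order $\varepsilon^{-p}$ in (i) is optimal for every choice of $\tau$, $\Delta$ and the control sequences.

Let $N<(2\varepsilon)^{-p}$. Apply Theorem 3.4(i) with $\delta_k=N^{-1/p}$ and rescale by $1/2$. This gives mappings $P_1,\dots,P_N$ and an anchor $u$ whose selected points satisfy $\|z_k-z_{k-1}\|>\varepsilon$. Take $R=I$, $x_1=u$, $T_{j_k}=P_k$, and $T_j=I$ for all other $j$. This instance is normalized.

Choose the indices $j_k$ successively, starting from $j_0=0$. With only $P_1,\dots,P_k$ inserted, the iterates converge to $z_k$ by (iii). So there is a plateau $n_k>j_k$ from which on they are as close to $z_k$ as we wish. Choosing $j_{k+1}>\Delta(n_k)$ leaves the iterates up to index $\Delta(n_k)$ unchanged. The resulting plateaus $n_0,\dots,n_N$ satisfy the hypothesis of (i).

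The intervals $[\Delta(n_{k-1}),n_k]$ give the same lower bound in (ii). Thus, for a constant anchor, the best exponent in (ii) lies between $p$ and $p\kappa$. We do not determine it.

**Corollary 3.8.** *Consider a normalized instance, and let $\varepsilon,c,\Delta$ be as in Theorem 3.6. Put $M=\lfloor\mathcal N(c\varepsilon^\kappa)\rfloor$. For every $\theta:\mathbb N\to\mathbb N$ with $\theta(m)\ge m$, there is*
$$m\le(\Delta\circ\theta)^{M}(\Delta(1))$$
*such that $\|x_n-x_{n'}\|\le\varepsilon$ for all $n,n'\in[m,\theta(m)]$. For a constant anchor, $M=O(\varepsilon^{-p\kappa})$.*

*Proof.* Apply Theorem 3.6(ii) with $n_0=1$, $m_k=\Delta(n_{k-1})$ and $n_k=\theta(m_k)$ for $1\le k\le M+1$. ∎

**Corollary 3.9.** *Let $\mathcal T$ be any family of nonexpansive self-mappings of a barycentric set $C$, with a common fixed point $v$. Let $u\in C$ and $\varepsilon>0$. Some subfamily of at most $(2K_q\|u-v\|/\varepsilon)^p$ mappings, with common fixed point set $E$, satisfies*
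$$\|Q_Eu-TQ_Eu\|\le\varepsilon\qquad\forall T\in\mathcal T .$$
*It is found by starting from the empty family and repeatedly adding any mapping that violates this inequality.*

*Proof.* Let $z_k$ be the point selected after $k$ additions. If $T$ is added next, then $Tz_{k+1}=z_{k+1}$, so
$$\varepsilon<\|z_k-Tz_k\|\le2\|z_k-z_{k+1}\|.$$
Theorem 3.3(i) bounds the number of additions. ∎

## References

[1] Y. Yao, Y.-C. Liou and J.-C. Yao, "A new hybrid iterative algorithm for fixed-point problems, variational inequality problems, and mixed equilibrium problems," *Fixed Point Theory Appl.*, 2008.

[2] K. Shimoji and W. Takahashi, "Strong convergence to common fixed points of infinite nonexpansive mappings and applications," *Taiwanese J. Math.* 5 (2001), 387–404.

[3] R. E. Bruck, "Nonexpansive projections on subsets of Banach spaces," *Pacific J. Math.* 47 (1973), 341–355.

[4] S. Reich, "Strong convergence theorems for resolvents of accretive operators in Banach spaces," *J. Math. Anal. Appl.* 75 (1980), 287–292.

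[5] H.-K. Xu, "Viscosity approximation methods for nonexpansive mappings," *J. Math. Anal. Appl.* 298 (2004), 279–291.

[6] U. Kohlenbach, "On quantitative versions of theorems due to F. E. Browder and R. Wittmann," *Adv. Math.* 226 (2011), 2764–2795.

[7] U. Kohlenbach and A. Sipoş, "The finitary content of sunny nonexpansive retractions," *Commun. Contemp. Math.* 23 (2021).

[8] U. Kohlenbach and P. Pinto, "Quantitative translations for viscosity approximation methods in hyperbolic spaces," arXiv:2102.03981.

[9] N. Dumitru and L. Leuştean, "Rates of metastability for a generalization of the Halpern iteration," arXiv:2611.27798.

[10] E. Sulaver, "Strong viscosity convergence and weight-dependent rates for countable $W$-mapping systems," arXiv:2612.42517.

[11] J. Avigad and J. Rute, "Oscillation and the mean ergodic theorem for uniformly convex Banach spaces," arXiv:1203.4124.

[12] T. Andô, "Contractive projections in $L_p$ spaces," *Pacific J. Math.* 17 (1966), 391–405.

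[13] L. E. Dor and E. Odell, "Monotone bases in $L_p$," *Pacific J. Math.* 60 (1975), 51–61.

[14] D. Lépingle, "La variation d'ordre $p$ des semi-martingales," *Z. Wahrsch. Verw. Gebiete* 36 (1976), 295–316.

[15] T. Andô and I. Amemiya, "Almost everywhere convergence of prediction sequence in $L_p$ ($1<p<\infty$)," *Z. Wahrsch. Verw. Gebiete* 4 (1965), 113–120.

[16] R. Wittmann, "Hopf's ergodic theorem for nonlinear operators," *Math. Ann.* 289 (1991), 239–253.

[17] B. Beauzamy and B. Maurey, "Points minimaux et ensembles optimaux dans les espaces de Banach," *J. Funct. Anal.* 24 (1977), 107–139.

[18] W. J. Davis and P. Enflo, "Contractive projections on $\ell_p$ spaces," in *Analysis at Urbana I*, London Math. Soc. Lecture Note Ser. 137, 1989.

[19] K. A. Baker and A. F. Pixley, "Polynomial interpolation and the Chinese remainder theorem for algebraic systems," *Math. Z.* 143 (1975), 165–174.

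[20] M. A. Krasnosel'skiĭ and A. V. Pokrovskiĭ, *Systems with Hysteresis*, Springer, 1989.

[21] R. M. Łochowski and R. Ghomrasni, "The play operator, the truncated variation and the generalisation of the Jordan decomposition," *Math. Methods Appl. Sci.* 38 (2015), 403–419.

[22] T. Suzuki, "Strong convergence of Krasnoselskii and Mann's type sequences for one-parameter nonexpansive semigroups without Bochner integrals," *J. Math. Anal. Appl.* 305 (2005), 227–239.

[23] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[24] D. Menchoff, "Sur les séries de fonctions orthogonales," *Fund. Math.* 4 (1923), 82–105.

[25] J. Avigad and J. Iovino, "Ultraproducts and metastability," *New York J. Math.* 19 (2013), 713–727.

[26] S. Heinrich, "Ultraproducts in Banach space theory," *J. Reine Angew. Math.* 313 (1980), 72–104.
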